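# Spectral Clustering via $n^{4/3}$ Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many entries of an $n\times n$ kernel matrix must be read to perform normalized spectral clustering. Let $F$ be the sum of the squared eigenvalues of the normalized affinity matrix, so that $F=k$ for $k$ ideal clusters. At fixed accuracy and up to logarithmic factors, $n^{4/3}F^{2/3}$ entries are necessary and sufficient, both to approximate the graph Laplacian in spectral norm and to recover a fixed number of well-separated clusters. The approximation algorithm needs no eigengap, incoherence or knowledge of the degrees. The lower bound rules out linear time even for two large, disconnected clusters with $F=O(1)$. In approximating the Laplacian, methods that read whole columns, such as the Nyström method, are polynomially worse: their optimal cost is $n^{5/3}F^{1/3}$.

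**Keywords:** spectral clustering, Nyström method, degree normalization, adaptive sampling, query complexity, lower bounds

## 1 Introduction

Normalized spectral clustering (Ng et al., 2001) works with the matrix $M=D^{-1/2}KD^{-1/2}$, where $K$ contains the pairwise affinities and $D$ contains their row sums. An entry of $K$ costs one kernel evaluation, but an entry of $M$ depends on two entire rows of $K$. A method that samples the affinities must therefore pay for the normalization as well as for the eigenvectors.

Our starting point is the work of Choromanska et al. (2013), who follow Fowlkes et al. (2004) in seeking a linear-time algorithm based on sampled columns. Their algorithm estimates the degrees from the sample, while their main theorem assumes columns of the exact Laplacian. The two settings are compared only for independent, identically distributed affinities. Wang et al. (2019) later noted that spectral clustering with the Nyström approximation still had no known approximation ratio.

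Much more is known when no normalization is involved. Positive semidefinite (PSD) matrices admit low-rank approximation from nearly linearly many entries (Musco and Musco, 2017; Musco and Woodruff, 2017; Bakshi et al., 2020; Bhattacharjee et al., 2026). The closest result to ours is the spectral norm bound of Musco and Woodruff (2017, Theorem 25). If the degrees are supplied and $\|M\|_F$ is bounded, it approximates $M$ from $\tilde O(n)$ entries. Estimating all the degrees first costs $\tilde O(n\operatorname{tr}M)$, which can be $n^{3/2}$ in this regime. This is the best bound that we can assemble from earlier work.

Other fast algorithms use stronger access to the data. Some apply density estimation to the coordinates of the points, for particular kernels (Charikar et al., 2020; Bakshi et al., 2023; Macgregor and Sun, 2023). Others are given adjacency lists (Gluch et al., 2021; Kapralov et al., 2026). We treat the kernel as a black box, as the Nyström method does, and our lower bounds concern this model.

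We give an algorithm whose cost is $\tilde O(n\|D^{-1}K\|_F^2)$ and prove the inequality
$$\|D^{-1}K\|_F^6\le 4n\,\|D^{-1/2}KD^{-1/2}\|_F^4 .$$
Together they yield the exponent $4/3$, which we show to be optimal. When $\|M\|_F$ is bounded and the degrees are comparable, the same algorithm reads $\tilde O(n)$ entries. Comparable degrees are assumed by Choromanska et al. (2013), and our lower bound shows that no linear-time algorithm can simply drop that assumption.

## 2 Approach

### 2.1 Spectral Clustering Algorithm

An *affinity matrix* is an $n\times n$ PSD matrix $K$ with nonnegative entries and unit diagonal. Thus $K_{ij}=\langle x_i,x_j\rangle\in[0,1]$ for some unit vectors $x_i\in\mathbb R^n$. A *query* returns one entry of $K$. Queried entries are stored, so no algorithm pays for more than $n^2$ of them. Put
$$d_i=\sum_jK_{ij},\qquad D=\operatorname{diag}(d_i),\qquad M=D^{-1/2}KD^{-1/2},\qquad P=D^{-1}K .$$
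The eigenvalues of $M$ satisfy $1=\lambda_1\ge\dots\ge\lambda_n\ge0$, and the graph Laplacian is $I-M$. Ng et al. (2001) delete the diagonal of $K$, which changes the Laplacian by at most $1/(d_{\min}-1)$ in spectral norm. We keep it.

Our bounds involve
$$F=\|M\|_F^2,\qquad q_i=\sum_jP_{ij}^2,\qquad Q=\sum_iq_i=\|P\|_F^2 .$$
If $K$ consists of $k$ all-ones blocks, then $F=Q=k$. The definitions and the Cauchy–Schwarz inequality give
$$\max(1/n,\;d_i^{-2})\le q_i\le d_i^{-1},\qquad \sum_id_i^{-2}\le F,\qquad \sum_id_i^{-1}\le\sqrt{nF}.\tag{1}$$
Throughout, $n$ is large, $C$ denotes a sufficiently large absolute constant, and $\|\cdot\|$ is the Euclidean or spectral norm. The notation $\tilde O$ hides factors polynomial in $\log n$ and $1/\epsilon$, which we do not optimize.

Spectral clustering takes the top $k$ eigenvectors of $M$, scales the rows of the resulting matrix to unit length, and applies $k$-means. For statements about a partition $S_1,\dots,S_k$ we use two assumptions.

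- **Assumption A1:** $\lambda_{k+1}(M)\le1-\gamma$.
- **Assumption A2:** $\sum_{j\notin S_a}P_{ij}\le\eta$ for every $a$ and every $i\in S_a$.

The first says that no cluster splits further, and the second that little affinity leaves a cluster. Nothing is assumed about the relative sizes of the degrees. We use the following form of the Davis–Kahan theorem.

**Theorem 1 (Yu et al. (2015)).** *Let $U$ and $\hat U$ contain orthonormal top $k$ eigenvectors of symmetric matrices $B$ and $\hat B$, where $\lambda_k(B)>\lambda_{k+1}(B)$. For some orthogonal $O$,*
$$\|\hat U-UO\|_F\le\frac{\sqrt{8k}\,\|\hat B-B\|}{\lambda_k(B)-\lambda_{k+1}(B)}.$$

### 2.2 Sampling for Matrix Approximation

The matrix $M$ has the same eigenvalues as $\sum_ix_ix_i^\top/d_i$. Sums of this kind can be sampled.

**Theorem 2 (Tropp (2012)).** *There is an absolute constant $C_0$ with the following property. Let $B$ be a sum of independent PSD matrices of order at most $n$, each either deterministic or of norm at most $R$. For $\xi\in(0,1)$, with probability at least $1-n^{-10}$,*
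$$\pm(B-\mathbb EB)\preceq\xi\,\mathbb EB+C_0\xi^{-1}R\log n\cdot I .$$

To obtain this form from the matrix Chernoff bound, add $\kappa I$ with $\kappa=C_0\xi^{-2}R\log n$, split the deterministic terms into small pieces, and conjugate by $(\mathbb EB+\kappa I)^{-1/2}$.

Theorem 2 suggests keeping point $i$ with probability proportional to $M_{ii}=1/d_i$. By (1), this keeps $\tilde O(\sqrt{nF})$ points, and their mutual affinities are cheap to read. Sampling by the diagonal goes back to Drineas and Mahoney (2005), and the use of a submatrix of order about $\sqrt n$ is due to Musco and Woodruff (2017). Here the diagonal of $M$ is unknown, and we cannot afford to learn it.

## 3 Fast Spectral Clustering Algorithm

Given $\epsilon\in(0,1)$, set
$$\lambda=\frac\epsilon8,\qquad\delta=\frac{\lambda^2}{9\log_2(2n)},\qquad\alpha=\frac{\sqrt\delta}{10},\qquad\theta=\frac{16C_0\log n}{\delta}.$$

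---

**Algorithm 1** Degree subroutines

The *rates* are $\rho=1/n,2/n,4/n,\dots$, up to the first that is at least 1.

For a point $i$ and a rate $\rho$, form $\lceil C\alpha^{-1}\log n\rceil$ independent estimates of $d_i$. Each is $n$ times the mean of $\lceil Cn\rho\alpha^{-2}\log n\rceil$ entries of row $i$, sampled uniformly with replacement. Divide the smallest estimate by $1+\alpha/2$. Let $d_i(\rho)$ be the maximum of 1 and the values so obtained at rates up to $\rho$. These numbers are computed when first needed and then stored.

- $\mathsf{Degree}(i,g)$, for $g\in[0,1]$: go through the rates in increasing order, stop when $\rho\,d_i(\rho)\ge g$, and return $d_i(\rho)$. Write $\bar d_i$ for the value of $\mathsf{Degree}(i,1)$, whether or not it is ever computed.
- $\mathsf{Thin}$: draw fresh independent marks $\tau_i$, uniform on $(0,1)$. For each $i$, run $\mathsf{Degree}(i,1)$, but discard $i$ as soon as $d_i(\rho)>\theta/\tau_i$. Return the remaining points and their values $\bar d_i$.

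---

**Algorithm 2** Approximation of the normalized affinity matrix

**Input:** query access to $K$, accuracy $\epsilon$

**Output:** a matrix $Z$ with $ZZ^\top\approx M$

1. Let $J\leftarrow\mathsf{Thin}$ and $w_j=\min(\theta,\bar d_j)$. Query the matrix $(K_{jl}/\sqrt{w_jw_l})_{j,l\in J}$. Let $\Sigma$ hold its eigenvalues exceeding $2\lambda$, and let $V$ hold the corresponding orthonormal eigenvectors. Set $A\leftarrow V\Sigma^{-1/2}$ and $b\leftarrow1$, and let $Z$ have no columns.
2. While $A$ has $v\ge1$ columns, perform the following *round*. Here $A_j\in\mathbb R^v$ is row $j$ of $A$, and $y_i$ denotes $\sum_{j\in J}A_jK_{ij}/\sqrt{w_j}$.
   - **(a) Extend.** Draw $b$ independent indices $j\in J$ with probabilities $\mu_j=\|A_j\|^2/\|A\|_F^2$, and read those columns of $K$. For every $i$, let $\hat y_i$ be the average of $A_jK_{ij}/(\mu_j\sqrt{w_j})$ over the draws.
   - **(b) Normalize.** Put $g_i=\min(1,b\|\hat y_i\|^2/v)$, $\hat d_i=\mathsf{Degree}(i,g_i)$ and $z_i=\hat y_i/\hat d_i^{1/2}$. Reject the round if $\sum_i\|z_i\|^2>4v$.
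   - **(c) Check.** Run $\mathsf{Thin}$ again. Let $J'$ contain its output and all $i$ with $\tau_i\le\theta\|z_i\|^2$. For $i\in J'$, compute $\bar d_i$, $y_i$ and $e_i=z_i-y_i/\bar d_i^{1/2}$. Form
   $$\tilde H=\sum_{i\in J'}\frac{e_ie_i^\top}{\min\{1,\ \theta\max(1/\bar d_i,\|z_i\|^2)\}} .$$
   Reject the round if $\operatorname{tr}\tilde H>2\delta v$.
   - **(d) Accept.** Split an orthonormal eigenbasis of $\tilde H$ into $O_1$, with eigenvalues at most $4\delta$, and the remainder $O_2$. Append to $Z$ the block of columns whose $i$-th row is $z_i^\top O_1$. Set $A\leftarrow AO_2$.

   After $\lceil10\log_2n\rceil$ consecutive rejections with the current $b$, double $b$. If $b>n$, read all of $K$ and return a factor of the part of $M$ with eigenvalues above $\epsilon$.

---

**Algorithm 3** Fast spectral clustering

**Input:** query access to $K$, number of clusters $k$, gap $\gamma$, accuracy $\epsilon$

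**Output:** unit vectors $\mathcal Y_1,\dots,\mathcal Y_n\in\mathbb R^k$ and a $k$-clustering

1. Run Algorithm 2 with accuracy $\epsilon_0=\gamma\sqrt{\epsilon/k}$. Let $\hat U$ hold the top $k$ eigenvectors of $ZZ^\top$. Let $\hat u_j$ be row $j$ of $\hat U$ scaled to unit length, or any unit vector if the row is zero.
2. Place a walker at every point. Put $t=\lceil4\gamma^{-1}\ln n\rceil$ and $N=\lceil t/\epsilon\rceil$, and repeat the following $t$ times.
   - Let $\nu_j$ be the fraction of walkers at $j$. Draw $N$ independent points from $\nu$ and read their rows. Let $R$ be the largest value of $q_j/\nu_j$ among them.
   - For each occupied $j$, query $m_j=\lceil N^2Rn\nu_j\rceil$ independent uniform entries of row $j$. Choose one with probability proportional to its value, and move all walkers at $j$ to its column index. If all the values are zero, the walkers stay.
3. Set $\mathcal Y_i=\hat u_{X_i}$, where $X_i$ is the final position of the walker that started at $i$. Apply $k$-means to the $\mathcal Y_i$.

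---

Algorithm 2 uses lower bounds on the degrees and improves a bound only while it matters. An underestimate makes a row look large, and large rows receive more samples. A successful round has small error on average over the remaining directions, and the check identifies half of them on which the error is uniformly small. The walks in Algorithm 3 are needed because points of small degree barely affect the eigenvectors, yet must still be labeled.

Three ingredients are borrowed. Feige (2006) takes a minimum of degree estimates, step (a) is the sampled matrix product of Drineas et al. (2006), and each move of the walkers is importance resampling (Rubin, 1988).

The cost of both algorithms is governed by $Q$. The next theorem bounds $Q$ in terms of the spectrum and is the source of the exponent $4/3$.

**Theorem 3.** *Every affinity matrix satisfies*
$$F\le Q\le\min\Big\{\operatorname{tr}M,\ \frac{d_{\max}}{d_{\min}}F,\ (4nF^2)^{1/3}\Big\}.$$

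*Proof.* We have $F=\sum_{i,j}P_{ij}P_{ji}\le Q$. The first two upper bounds follow from $q_i\le1/d_i$ and $P_{ij}^2=M_{ij}^2d_j/d_i$. For the third, define
$$c_j=\sum_iP_{ij}^2,\qquad\omega_j=\frac Fn+\sum_i\frac{P_{ij}}{d_i^2},\qquad Y_{ij}=\frac{P_{ij}}{\sqrt{d_i\omega_j}} .$$
Then $\sum_jc_j=Q$, and $\sum_j\omega_j\le2F$ by (1). Since $c_j=\langle x_j,\sum_iP_{ij}x_i/d_i\rangle$ and $\|x_j\|=1$,
$$c_j^2\le\Big\|\sum_i\frac{P_{ij}}{d_i}x_i\Big\|^2=\omega_j\,(Y^\top MY)_{jj}.$$
Two applications of Cauchy–Schwarz now give
$$\frac{Q^2}{2F}\le\sum_j\frac{c_j^2}{\omega_j}\le\operatorname{tr}(MYY^\top)\le\sqrt F\,\|Y^\top Y\|_F.\tag{2}$$
A third application gives
$$(Y^\top Y)_{jl}^2=\frac1{\omega_j\omega_l}\Big(\sum_i\frac{P_{ij}P_{il}}{d_i}\Big)^2\le\frac1{\omega_j\omega_l}\Big(\sum_iP_{ij}^2P_{il}\Big)\Big(\sum_i\frac{P_{il}}{d_i^2}\Big)\le\frac nF\sum_iP_{ij}^2P_{il}.$$
The rows of $P$ sum to 1, so summing over $l$ and $j$ yields $\|Y^\top Y\|_F^2\le nQ/F$. Thus (2) becomes $Q^2/(2F)\le\sqrt{nQ}$, which is $Q^3\le4nF^2$. ∎

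We close this section with the cost of the algorithms. The proof is in Section 4.2.

**Theorem 4.** *On every affinity matrix, Algorithm 2 makes $\tilde O(nQ)\le\tilde O(n^{4/3}F^{2/3})$ queries in expectation. The same holds for Algorithm 3, up to a factor polynomial in $k/\gamma$. Neither algorithm needs to know $Q$ or $F$.*

The arithmetic in Algorithm 2 is dominated by one eigendecomposition of order $\tilde O(\sqrt{nF})$ and by matrix products costing $\tilde O(nQF)$. Our theorems count only queries.

## 4 Performance Guarantees

We state the results first and then prove the upper bounds. The lower bounds are proved in Section 5.

### 4.1 Main Result

**Theorem 5.** *For every affinity matrix and every $\epsilon\in(0,1)$, with probability at least $1-n^{-2}$, the output of Algorithm 2 has $O(F/\epsilon^2)$ columns and satisfies*
$$\|M-ZZ^\top\|\le\epsilon .$$

**Theorem 6.** *Let A1 and A2 hold, and let $\epsilon\in[1/n,1)$. There are orthonormal vectors $r_1,\dots,r_k$, depending on the run, such that Algorithm 3 satisfies*
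$$\mathbb E\,\frac1n\sum_{a=1}^k\sum_{i\in S_a}\|\mathcal Y_i-r_a\|^2\le C\Big(\epsilon+\frac{k\eta^2}{\gamma^2}+\frac{\eta\log n}{\gamma}\Big).$$

This is the error measure of Ng et al. (2001) and Choromanska et al. (2013), but the bound contains no ratio of degrees.

It controls the labels by a standard argument. Let $\Delta$ be the double sum, and let $c(i)$ be the center assigned to $i$ by a $\beta$-approximate $k$-means solution. Then $\sum_a\sum_{i\in S_a}\|c(i)-r_a\|^2\le2(1+\beta)\Delta$. The open balls of radius $1/\sqrt2$ about the $r_a$ are disjoint, and at most $4(1+\beta)\Delta$ points have their center outside the correct ball. If every cluster is larger than this, each ball contains exactly one center, and only those points are mislabeled.

**Theorem 7.** *Let $100\le f\le n/\log^2n$. The following bounds hold for randomized algorithms that succeed with probability $2/3$.*

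**(a)** *Under the promise $F\le f$, distinguishing $\lambda_2(M)=1$ from $\lambda_2(M)\le1/10$ takes $\Omega(n^{4/3}f^{2/3})$ queries. It takes $\Omega(n^2)$ queries if they are chosen in advance.*

**(b)** *An algorithm that reads whole columns needs $\Omega(n^{2/3}f^{1/3})$ columns for the same task. Conversely, $\tilde O(n^{2/3}f^{1/3})$ columns suffice to find $Z$ with $\|M-ZZ^\top\|\le\epsilon$.*

**(c)** *Suppose that $F\le f$, that there are two clusters of size at least $n/5$, and that A1 and A2 hold with $\gamma=1/2$ and $\eta=0$. Correctly labeling all but $n/40$ points takes $\Omega(n^{4/3}f^{2/3})$ queries.*

**(d)** *For infinitely many $n$, this labeling task takes $\Omega(n^{9/7})$ queries on Gaussian kernel matrices with $\gamma=1/2$, $\eta=O(\log^{-2}n)$ and $F=O(\log^4n)$.*

Parts (a) and (c) show that the cost in Theorem 4 is optimal in both $n$ and $F$, up to logarithms, for the guarantees of Theorems 5 and 6. Part (d) shows that superlinear cost also occurs for the most common kernel. We leave its exact exponent open between $9/7$ and $4/3$.

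For bounded $F$ and fixed $\epsilon\le1/3$, the number of entries needed to approximate the Laplacian is as follows.

| Access to $K$ | Entries read |
|---|---|
| Adaptive entries, degrees supplied (Musco and Woodruff, 2017) | $\tilde O(n)$ |
| Adaptive entries | $\tilde\Theta(n^{4/3})$ |
| Adaptive columns | $\tilde\Theta(n^{5/3})$ |
| Entries chosen in advance, including uniform columns | $\Theta(n^2)$ |

### 4.2 Theoretical Analysis

We begin with Algorithm 1. Running through the rates up to $\rho$ for one point costs $\tilde O(n\rho)$ queries.

**Lemma 1.** *With probability at least $1-n^{-10}$, for all $i$ and $\rho$,*
$$d_i(\rho)\le d_i,\qquad\text{and}\qquad d_i(\rho)\ge(1-\alpha)d_i\ \text{ whenever }\rho\ge q_i.\tag{3}$$
*On this event, $\mathsf{Degree}(i,g)$ stops at a rate of at most $2q_i+4g/d_i$. Its output $\hat d$ satisfies $\hat d\le\bar d_i\le d_i$ and at least one of*
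$$\text{(i)}\ \ \hat d\ge(1-\alpha)d_i,\qquad\qquad\text{(ii)}\ \ g<1\ \text{ and }\ g\le q_i\hat d .$$
*In particular, $\bar d_i\ge(1-\alpha)d_i$.*

*Proof.* By Markov's inequality, one estimate exceeds $(1+\alpha/2)d_i$ with probability at most $(1+\alpha/2)^{-1}$. The smallest estimate therefore does so with probability at most $n^{-13}$.

For the lower bound, let $\chi=nP_{ij}$ with $j$ uniform. Then $\chi\ge0$, $\mathbb E\chi=1$ and $\mathbb E\chi^2=nq_i$, so $\mathbb Ee^{-s\chi}\le\exp(-s+s^2nq_i/2)$ for $s\ge0$. A mean of $m$ copies is thus below $1-\alpha/2$ with probability at most $\exp(-m\alpha^2/(8nq_i))$. We may assume $\alpha\ge1/n$, since otherwise the budget allows us to read $K$ and set $d_i(\rho)=d_i$. A union bound then proves (3).

Any rate $\rho\ge\max(q_i,2g/d_i)$ passes the stopping test. Since the rates double and $q_i\ge1/n$, the stopping rate is as claimed. Monotonicity of $d_i(\rho)$ gives $\hat d\le\bar d_i$. If the stopping rate is at least $q_i$, then (i) holds. Otherwise $g\le\rho\hat d<q_i\hat d\le q_id_i\le1$, which gives (ii). ∎

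In Lemmas 2–4 we fix numbers $d_i(\rho)$ that satisfy (3). All other randomness is independent of them.

**Lemma 2.** *$\mathsf{Thin}$ keeps each $i$ independently with probability $\min(1,\theta/\bar d_i)$, and makes $\tilde O(nQ)$ queries in expectation. Its output $J$ satisfies $\mathbb E|J|^2=\tilde O(nF)$.*

*Proof.* By monotonicity, $i$ is kept exactly when $\tau_i\le\theta/\bar d_i$. If $\tau_i>2\theta/d_i$, then (3) shows that the work on $i$ ends at a rate of at most $2q_i$. In every case it ends at a rate of at most $6/d_i$. The expected sum of the final rates is therefore at most
$$2Q+12\theta\sum_id_i^{-2}\le2Q+12\theta F=\tilde O(Q).$$
Finally, $\mathbb E|J|\le2\theta\sqrt{nF}$ by (1), and $\mathbb E|J|^2\le(\mathbb E|J|)^2+\mathbb E|J|$. ∎

Let $\Phi$ have rows $x_i^\top/\bar d_i^{1/2}$, and put $T=\Phi^\top\Phi$. Then $\Phi\Phi^\top=SMS$ for a diagonal matrix $S$ with entries in $[1,(1-\alpha)^{-1/2}]$. Hence
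$$\|\Phi\Phi^\top-M\|\le2\alpha\le\lambda,\qquad\|T\|\le2,\qquad\|T\|_F^2\le4F.\tag{4}$$

Let $\Psi$ have rows $x_j^\top/\sqrt{w_j}$ for $j\in J$, and put $\tilde T=\Psi^\top\Psi$ and $W=\Psi^\top A$. The matrix queried in step 1 is $\Psi\Psi^\top$. After that step, the columns of $W$ are therefore orthonormal eigenvectors of $\tilde T$ for its eigenvalues above $2\lambda$. Let $\Pi$ be the projection onto their span. In every round,
$$W^\top W=I,\qquad y_i=W^\top x_i,\qquad\|A\|_F^2\le v/(2\lambda).\tag{5}$$

**Lemma 3.** *With probability at least $1-n^{-10}$, we have $\operatorname{rank}\Pi\le4F/\lambda^2$ and $\|M-\Phi\Pi\Phi^\top\|\le4\lambda$.*

*Proof.* By Lemma 2, $\mathbb E\tilde T=T$, and every random summand of $\tilde T$ has norm at most $1/\theta$. Theorem 2 with $\xi=\lambda/4$ gives $\|\tilde T-T\|\le\lambda$. So $T$ has at least $\operatorname{rank}\Pi$ eigenvalues above $\lambda$, and (4) bounds the rank. Moreover,
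$$\|\Phi(I-\Pi)\Phi^\top\|=\|(I-\Pi)T(I-\Pi)\|\le3\lambda .$$
Combining this with (4) proves the lemma. ∎

It remains to analyze the computation of $\Phi W$. For a given round, let $H=\sum_{i=1}^ne_ie_i^\top$, with $e_i=z_i-y_i/\bar d_i^{1/2}$ for every $i$. Define also
$$G=\sum_{i=1}^n\sum_{j\in J}\frac{K_{ij}^2}{\bar d_iw_j},\qquad b_*=\frac{18}\delta\Big(Q+\frac G\lambda\Big).$$
By Lemma 2 and (4), $\mathbb EG=\|T\|_F^2\le4F$.

**Lemma 4.** *Condition on everything before a round. Then:*

1. *With probability at least $1-n^{-10}$, either the round is rejected in step (b), or $\frac12H-\frac\delta2I\preceq\tilde H\preceq\frac32H+\frac\delta2I$.*
2. *If $b\ge b_*$, the round is accepted with probability at least $1/2$.*
3. *The round makes $\tilde O\big(n(b+Q+G+v)+|J|\sqrt{nF}\big)$ queries in expectation.*

*Proof.* *Part 1.* Given the $z_i$, the matrix $\tilde H$ is a sum of independent terms with mean $H$. By (5), $\|y_i\|\le1$, so $\|e_i\|^2\le4\max(1/\bar d_i,\|z_i\|^2)$. Every random term thus has norm at most $4/\theta$. Apply Theorem 2 with $\xi=1/2$.

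*Part 2.* Let $\Gamma=\sum_i\|\hat y_i-y_i\|^2/\bar d_i$. Each $\hat y_i$ is an average of $b$ independent unbiased estimates of $y_i$, so
$$\mathbb E\Gamma\le\frac{\|A\|_F^2\,G}{b}\le\frac{vG}{2\lambda b},\qquad\sum_i\frac{\|y_i\|^2}{\bar d_i}=\operatorname{tr}W^\top TW\le2v.\tag{6}$$
For $b\ge b_*$, Markov's inequality gives $\Gamma\le\delta v/9$ with probability at least $3/4$. Assume this holds. Then $\sum_i\|\hat y_i\|^2/\bar d_i\le4v$.

Now consider the error caused by the degrees. In case (i) of Lemma 1,
$$\|z_i-\hat y_i/\bar d_i^{1/2}\|^2\le\alpha^2\|\hat y_i\|^2/\bar d_i .$$
In case (ii), we have $g_i<1$ and $\hat d_i\le\bar d_i$, so
$$\|z_i-\hat y_i/\bar d_i^{1/2}\|^2\le\|z_i\|^2=\frac{g_iv}{b\hat d_i}\le\frac{q_iv}b .$$
These errors sum to at most $4\alpha^2v+Qv/b\le\delta v/9$. The triangle inequality gives $\operatorname{tr}H\le\delta v$, and then $\sum_i\|z_i\|^2\le(\sqrt2+\sqrt\delta)^2v\le4v$. So step (b) does not reject. On the event of Part 1, $\operatorname{tr}\tilde H\le2\delta v$, and step (c) does not reject either.

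*Part 3.* Step (a) costs $nb$. By Lemma 1, step (b) costs $\tilde O(n)\sum_i(q_i+g_i/d_i)$, and by (6),
$$\mathbb E\sum_i\frac{g_i}{d_i}\le\frac bv\,(2v+\mathbb E\Gamma)\le2b+\frac G{2\lambda}.$$
In step (c), $\mathsf{Thin}$ costs $\tilde O(nQ)$ and returns $\tilde O(\sqrt{nF})$ points in expectation, each needing $|J|$ more queries. The expected number of other points in $J'$ is at most $4\theta v$, and each needs at most $n$ queries. ∎

*Proof of Theorem 5.* In an accepted round, $O_2$ has fewer than $v/2$ columns. There are thus at most $\log_2(2n)$ acceptances, at most as many doublings, and $O(\log^2n)$ rounds. With probability at least $1-n^{-2}$, the events of Lemmas 1 and 3 hold, as does Part 1 of Lemma 4 in every round. The result is immediate if the algorithm reads all of $K$, so suppose it does not.

The blocks $WO_1$ from the accepted rounds together form an orthonormal basis $W_*$ of the range of $\Pi$. The corresponding block of $Z-\Phi W_*$ has squared norm
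$$\|O_1^\top HO_1\|\le2\cdot4\delta+\delta=9\delta .$$
Summing over the blocks gives $\|Z-\Phi W_*\|^2\le9\delta\log_2(2n)=\lambda^2$. Since $\|\Phi\|\le\sqrt2$,
$$\|ZZ^\top-\Phi\Pi\Phi^\top\|\le2\sqrt2\lambda+\lambda^2\le3\lambda .$$
Lemma 3 now gives $\|M-ZZ^\top\|\le7\lambda<\epsilon$, and it bounds the number of columns. ∎

The next lemma shows that the same budget simulates a random walk from every point at once.

**Lemma 5.** *Step 2 of Algorithm 3 makes $O(tN^3nQ)$ queries in expectation. For every fixed $\varphi:[n]^2\to[0,1]$,*
$$\mathbb E\,\frac1n\sum_i\varphi(i,X_i)\le\frac1n\sum_{i,j}(P^t)_{ij}\,\varphi(i,j)+\frac{2t}N .$$

*Proof.* Condition on the positions before a move. One draw from $\nu$ has $\mathbb E[q_j/\nu_j]\le Q$, so $\mathbb ER\le NQ$. The move makes at most $Nn+n+N^2Rn$ queries. This proves the first claim.

Fix $R$ and an occupied point $j$. Let $\bar\chi$ be the mean of $nP_{jl}$ over the $m_j$ sampled indices $l$, and let $p$ be the law of the destination given those samples. For every set $B$ we have $\mathbb E[\bar\chi\,p(B)]=\sum_{l\in B}P_{jl}$. Hence
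$$\Big|\mathbb E\,p(B)-\sum_{l\in B}P_{jl}\Big|\le\mathbb E|1-\bar\chi|\le\sqrt{nq_j/m_j}.$$
This is at most $1/N$ when $q_j/\nu_j\le R$.

The position of a uniformly random walker is an independent draw from $\nu$. By exchangeability, it has $q_j/\nu_j>R$ with probability at most $1/(N+1)$. So replacing one move by an exact step of $P$ changes the expected average of any $[0,1]$-valued function of a walker's origin and position by at most $2/N$. Apply this $t$ times, starting with the last move. ∎

*Proof of Theorem 4.* By Part 2 of Lemma 4 and the doubling rule, $b$ exceeds $2b_*$ with probability $O(n^{-10}\log^2n)$. This event, and the failure events of Lemmas 1 and 3, add $O(1)$ to the expected cost, because there are only $n^2$ entries.

Step 1 of Algorithm 2 costs $\tilde O(nQ)$ by Lemma 2. Now sum Part 3 of Lemma 4 over the $O(\log^2n)$ rounds with $b\le2b_*$ and $v\le4F/\lambda^2$, and average over $J$. Since $\mathbb EG\le4F$, $\mathbb E|J|=\tilde O(\sqrt{nF})$ and $F\le Q$, the total is $\tilde O(nQ)$. Lemma 5 covers Algorithm 3, and Theorem 3 gives the bound in terms of $F$. ∎

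*Proof of Theorem 6.* The left side is at most 4, so we may assume $\eta\le\gamma/4$. Obtain $K'$ from $K$ by moving every entry that joins different clusters to the diagonal of its row. The degrees are unchanged. Put $M'=D^{-1/2}K'D^{-1/2}$ and $P'=D^{-1}K'$.

The difference $K'-K$ is the unnormalized Laplacian of the edges between clusters. By A2, $0\preceq M'-M\preceq2\eta I$. Thus $M'$ is PSD and $\lambda_{k+1}(M')\le1-\gamma/2$. Let $\pi_a$ be the distribution on $S_a$ proportional to the degrees. The vectors $\sqrt{\pi_a}$ are eigenvectors of $M'$ with eigenvalue 1. Let them be the columns of $U$.

Suppose Algorithm 2 succeeds. Theorem 1 gives an orthogonal $O$ with
$$\|\hat U-UO\|_F^2\le32k(\epsilon_0+2\eta)^2/\gamma^2 .$$
Let $r_a$ be row $a$ of $O$. For $j\in S_a$, row $j$ of $UO$ is $\sqrt{\pi_a(j)}\,r_a$. The inequality $\big\|x/\|x\|-x'/\|x'\|\big\|\le2\|x-x'\|/\|x'\|$ then yields
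$$\sum_a\sum_{j\in S_a}\pi_a(j)\,\|\hat u_j-r_a\|^2\le128k(\epsilon_0+2\eta)^2/\gamma^2.\tag{7}$$

Fix $i\in S_a$. By A2, row $i$ of $P^t$ is within $t\eta$ of row $i$ of $P'^t$ in total variation. The chain $P'$ on $S_a$ is reversible, and its nontrivial eigenvalues lie in $[0,1-\gamma/2]$. Since $\pi_a(i)\ge n^{-2}$, the distance from row $i$ of $P'^t$ to $\pi_a$ is at most $\pi_a(i)^{-1/2}(1-\gamma/2)^t\le1/n$.

Apply Lemma 5 with $\varphi(i,j)=\|\hat u_j-r_a\|^2/4$ for $i\in S_a$. The expected error is at most the right side of (7) plus $4(t\eta+1/n+2\epsilon)$. Failure of Algorithm 2 adds at most $4n^{-2}$. Substituting $\epsilon_0$ and $t$ completes the proof. ∎

## 5 Hard Datasets

We prove Theorem 7 with three datasets. In each, a *hidden* point has its strong affinities in one randomly chosen small group, and the algorithm must find that group. Searching for a point's group also underlies the kernel $k$-means lower bound of Fernandez et al. (2019). In our constructions, normalization allows polynomially many groups while $F$ stays bounded. Construction parameters are local to this section, and all vectors named $u$, $w$ or $e$ are orthonormal.

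**Lemma 6.** *Let $K$ be determined by random labels $g(i)$ of $h$ hidden points. Suppose that for each hidden $i$, given the other labels:*

- *$g(i)$ is uniform on at least $r$ values;*
- *there is a matrix $K^{(i)}$, not depending on $g(i)$, that equals $K$ outside row and column $i$;*
- *each entry of $K^{(i)}$ differs from that of $K$ for at most one value of $g(i)$.*

*If an algorithm makes at most $\beta^2hr$ queries, then for a uniformly random hidden $i$, its runs on $K$ and $K^{(i)}$ with the same random bits differ with probability at most $3\beta$.*

*Proof.* Fix the random bits. A query involves at most two points. So, with probability at least $1-2\beta$, the run on $K$ makes at most $\beta r$ queries involving $i$. The first $\lfloor\beta r\rfloor$ queries involving $i$ in the run on $K^{(i)}$ do not depend on $g(i)$. With probability at least $1-\beta$, they have the same answers in $K$. If both events hold, there can be no first query at which the answers differ. ∎

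To bound spectra, we divide the points into layers with principal blocks $M_0,M_1,\dots$ of $M$. Splitting $\sum_ix_ix_i^\top/d_i$ by layers gives
$$\|M\|_F\le\sum_\ell\|M_\ell\|_F,\qquad\lambda_{k+1}(M)\le\lambda_{k+1}(M_0)+\sum_{\ell\ge1}\|M_\ell\|.\tag{8}$$
Each $\|M_\ell\|$ is at most the largest row sum of the corresponding block of $P$.

*Proof of Theorem 7(a).* Let $t=\lceil20(n/f)^{1/3}\rceil$ and $h=\lfloor n/(3t)\rfloor$. Layer 0 contains $t$ copies of $(u_g+w)/\sqrt2$ for each $g\in[2h]$, and enough copies of $w$ to make $n-h$ points. Layer 1 contains the hidden points $u_{g(i)}$, where $g:[h]\to[2h]$ is a uniformly random injection. Let $K$ be the Gram matrix. Obtain $K^{(i)}$ by making hidden point $i$ orthogonal to all others.

Degrees in layer 0 are at least $n/3$, so $\|M_0\|_F\le3$. Restricting that layer's sum to $w^\perp$ gives $\lambda_2(M_0)\le3t/(2n)$. Also $M_1=(1+t/\sqrt2)^{-1}I$. By (8), the matrix $K$ has
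$$\lambda_2(M)\le\frac{3t}{2n}+\frac{\sqrt2}t\le\frac1{10}.$$
The matrix $K^{(i)}$ is disconnected, so it has $\lambda_2(M)=1$. Both have $\|M\|_F\le4+\sqrt{2h}/t\le\sqrt f$.

The runs of a successful algorithm on $K$ and $K^{(i)}$ differ with probability at least $1/3$. Lemma 6 with $r=h$ gives $\Omega(h^2)=\Omega(n^{4/3}f^{2/3})$ queries.

For queries chosen in advance, take instead $h=1$ and $t=20$, and order the points randomly. The spectral bounds still hold. The two matrices differ in 40 entries, and a fixed query hits one with probability $O(n^{-2})$. ∎

*Proof of Theorem 7(b).* Return to the first choice of $t$ and $h$. Each column of $K$ differs from the same column of $K^{(i)}$ for at most one $i$. A run on $K$ that reads $l$ columns is therefore unchanged on $K^{(i)}$ for all but $l$ values of $i$. Hence $l\ge h/3$.

For the converse, put $\Delta=(n/f)^{1/3}$. By the scalar case of Theorem 2, $\tilde O(n/\Delta)$ uniform columns estimate every $d_i$ to within $(\alpha/2)\max(d_i,\Delta)$. Points with estimates below $2\Delta$ have $d_i\le3\Delta$, and by (1) there are at most $9f\Delta^2$ of them. Read their columns to get their exact degrees. All other points have $d_i\ge\Delta$.

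After rescaling the estimates, we know values $\bar d_i\in[(1-\alpha)d_i,d_i]$ for all $i$. Draw $J$ directly with the probabilities of Lemma 2, and read its $\tilde O(\sqrt{nf})$ columns. They determine $Z=\Phi W$, which suffices by Lemma 3. The total is $\tilde O(n^{2/3}f^{1/3})$ columns. ∎

*Proof of Theorem 7(c).* Let
$$t=\lceil(12n/f)^{2/3}\rceil,\qquad r=2\lfloor n/(4t)\rfloor,\qquad h=rt,\qquad a=t^{-1/4}.$$
Then $h=(1/2-o(1))n$. Fix signs $\sigma(g)\in\{+,-\}$ for $g\in[r]$, with half of each kind.

Layer 0 contains $t$ copies of $(u_g+w_{\sigma(g)})/\sqrt2$ for each $g$, and $n-2h$ copies of $w_+$. Layer 1 contains $h$ hidden points
$$\sqrt{1-a^2}\,e_i+a\,u_{g(i)},$$
with independent uniform labels $g(i)\in[r]$. The signs define two clusters of size at least $n/5$ with no affinity between them. Since $t/\log n\to\infty$, with probability $1-o(1)$ each label is used at most $2t$ times. We verify the promise on that event.

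Degrees in layer 0 are at least $h/4$. Thus $\|M_0\|_F\le5$, and restricting to $\{w_+,w_-\}^\perp$ gives $\lambda_3(M_0)\le2/r$. Hidden points have degree at least $at/\sqrt2=t^{3/4}/\sqrt2$, so
$$\|M_1\|_F^2\le\frac{2h(1+2ta^4)}{t^{3/2}}\le\frac f4,\qquad\|M_1\|\le\frac{\sqrt2\,(1+2ta^2)}{t^{3/4}}=o(1).$$
By (8), $F\le f$ and $\lambda_3(M)=o(1)$.

Name the two output clusters so as to agree best with the known signs of the non-hidden points. A successful run then gives the correct sign to at least $9/10$ of the hidden points. So a random hidden point $i$ receives the sign $\sigma(g(i))$ with probability at least $0.6-o(1)$.

Let $K^{(i)}$ have zero off-diagonal entries in row and column $i$. The output on $K^{(i)}$ is independent of $g(i)$, so it assigns that sign with probability $1/2$. The two runs must differ with probability at least $0.1-o(1)$. Lemma 6 gives $\Omega(hr)=\Omega(n^{4/3}f^{2/3})$ queries. ∎

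*Proof of Theorem 7(d).* Use the kernel $e^{-\|p-p'\|^2}$. Let $r$ be a large even square, and put
$$t=r^{5/2},\qquad h=r^{7/2},\qquad\eta=\log^{-2}r,\qquad m=\lceil\eta h/2\rceil,\qquad\zeta=(\eta/2)^{1/4}.$$
Choose $a,b,c>0$ with $e^{-a^2}=r^{-5/8}$, $e^{-b^2}=r^{-1/2}$ and $e^{-c^2}=\zeta$. With signs and labels as in (c), take $n=2m+2h$ points in three layers:

- layer 0 has $m$ copies of each of $\pm cw$;
- layer 1 has $t$ copies of $bu_g+\sigma(g)cw$ for each $g\in[r]$;
- layer 2 has $h$ hidden points $ae_i+\frac32bu_{g(i)}$.

The off-diagonal affinities are listed below. Those between non-hidden points of opposite signs carry an extra factor $\zeta^4$.

| Layers | 0, 0 | 0, 1 | 0, 2 | 1, 1 | 1, 2 | 2, 2 |
|---|---|---|---|---|---|---|
| Same label | | | | $1$ | $\zeta r^{-3/4}$ | $r^{-5/4}$ |
| Otherwise | $1$ | $r^{-1/2}$ | $\zeta r^{-7/4}$ | $r^{-1}$ | $\zeta r^{-9/4}$ | $r^{-7/2}$ |

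With probability $1-o(1)$, each label is again used by at most $2t$ hidden points. Then, up to a $\tilde O(r^{-1/2})$ fraction, the degrees are made up as follows.

- A point of layer 0 receives $(1+\zeta^4)m$ from layer 0.
- A point of layer 1 receives $(1+\zeta^4)mr^{-1/2}$ from layer 0.
- A hidden point receives $\zeta r^{7/4}$ from its own group in layer 1, and $(\eta/2)\zeta r^{7/4}$ from each half of layer 0.

Every point therefore sends at most a fraction $\eta/2+\tilde O(r^{-1/2})\le\eta$ of its affinity to the opposite sign. The block $M_0$ has rank at most 2, and $\|M_1\|,\|M_2\|=\tilde O(r^{-1/2})$. So $\lambda_3(M)=o(1)$ by (8). Furthermore, $\|M_0\|_F^2\le2$ and
$$\|M_1\|_F^2\le\frac{h(t+hr^{-2})}{m^2r^{-1}}=O(\eta^{-2}),\qquad\|M_2\|_F^2\le\frac{h(1+2tr^{-5/2}+hr^{-7})}{\zeta^2r^{7/2}}=O(\zeta^{-2}).$$
Hence $F=O(\log^4n)$.

Obtain $K^{(i)}$ by replacing $u_{g(i)}$ in point $i$ with a new orthogonal direction. The argument of (c) applies unchanged and gives $\Omega(hr)=\Omega(n^{9/7})$ queries. ∎
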